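# On the Linear Extension Complexity of Poncelet $n$-gons

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex polygon is a Poncelet polygon if it is inscribed in one ellipse and circumscribed about another. Examples are the regular polygons, the bicentric polygons, and the convex periodic billiard trajectories in an ellipse. In this paper, we prove that every Poncelet $n$-gon has linear extension complexity $\Theta(\log n)$, with constants that do not depend on the ellipses. The best previous upper bound was $24\sqrt n$. It uses only one of the two ellipses, and its order is optimal in that generality. Poncelet polygons lack the reflection symmetries behind the known logarithmic formulations, so we factorize their slack matrices algebraically. The rank-one trigonometric identity that Vandaele, Gillis and Glineur used for regular $n$-gons is combined with a residue identity for elliptic functions. The same method gives logarithmic formulations for the polygons defined by the group law on the oval of a cubic curve.

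## 1 Introduction

A polytope $P$ with many facets is sometimes the linear image of a polyhedron with few. Such a polyhedron is an extended formulation of $P$, and the least number of facets that it can have is the (linear) extension complexity $\mathrm{xc}(P)$.

This number can be read from a slack matrix $S$ of $P$, whose entry $(i,j)$ is the slack of the $j$th vertex in the $i$th facet inequality. The nonnegative rank $\operatorname{rank}_+(S)$ is the least number of nonnegative rank-one matrices that sum to $S$. Yannakakis [19] proved that
$$\mathrm{xc}(P)=\operatorname{rank}_+(S).$$

The standard example of a large saving is the regular $n$-gon, for which $O(\log n)$ inequalities suffice. It is also the simplest member of a classical family. A convex $n$-gon is a *Poncelet $n$-gon* if its vertices lie on an ellipse and its edges touch a second ellipse contained in it. When both ellipses are circles, the polygon is called bicentric. An $n$-gon of maximum perimeter inscribed in an ellipse is another example, since it is a billiard trajectory and so touches a confocal ellipse.

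In this paper, we ask whether the logarithmic bound is a consequence of the symmetry of the regular $n$-gon, or whether it holds throughout this family.

**Extension complexity of $n$-gons.** We first recall the known bounds; see also Table 1.

*Lower bounds.* Two kinds of argument matter here.

- *Counting faces.* Every $n$-gon satisfies $\mathrm{xc}(P)\ge\log_2(2n+2)$ [9]. The upper bound theorem improves this to $(1.44-o(1))\log_2n$ [10]. For recent computations with small regular $n$-gons, see [1, 7].
- *Counting parameters.* Generic $n$-gons have extension complexity $\Omega(\sqrt n)$ [8, 15]. This remains true for random $n$-gons inscribed in a circle [14] and hence, by polarity, for some $n$-gons circumscribed about a circle.

*Upper bounds.* For regular $n$-gons, the construction of Ben-Tal and Nemirovski [3] was extended and shortened in [13, 8, 17], and its size is now at most $2\lceil\log_2n\rceil$. The polygon with vertices $(j,j^2)$, $1\le j\le n$, has a similar formulation [4]; see also [11]. All these constructions repeatedly fold the polygon in half along an axis of symmetry.

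Vandaele, Gillis and Glineur [17] expressed the folding algebraically. The regular $n$-gon has a circulant slack matrix with entries $c_{j-i}$, and their Lemma 1 states that every matrix $[c_{\alpha-i+j}-c_{\beta-i-j}]_{i,j}$ has rank one.

Without symmetry, the bounds are much weaker. Shitov [16] proved $O(n^{2/3})$ for all $n$-gons. Kwan, Sauermann and Zhao [14] proved $24\sqrt n$ for $n$-gons inscribed in a circle. As far as we know, this is the best available bound for Poncelet $n$-gons, whose extension complexity has not been studied before.

| $n$-gons | extension complexity | source |
|---|---|---|
| regular | $\Theta(\log n)$ | [3, 8, 13, 17] |
| inscribed in an ellipse (worst case) | $\Theta(\sqrt n)$ | [14] |
| circumscribed about an ellipse (worst case) | $\Theta(\sqrt n)$ | [14] and polarity |
| both at once | $\Theta(\log n)$ | Theorem 2 |

*Table 1: Extension complexity of polygons associated with ellipses.*

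**Contribution of the Paper.** We prove two results. First, there is an absolute constant $C$ such that
$$\log_2(2n+2)\ \le\ \mathrm{xc}(P)\ \le\ C\log_2n\qquad\text{for every Poncelet $n$-gon } P. \tag{1}$$
The upper bound is the new part. It holds however eccentric the ellipses are and however close they come to each other. Our constant $C$ is very large, and we have not tried to optimize it.

Second, we obtain a bound $O(\log n)$ for $n$ equally spaced points on any fixed curve of positive curvature that is parametrized by real elliptic functions with a rectangular period lattice. Here the constant depends on the curve.

The paper has the following structure. Section 2 describes the slack matrices, and Section 3 collects three tools. Section 4 treats short arcs by a recursion, and Section 5 deduces the two results. Section 6 lists some open questions. Two estimates are deferred to the appendices.

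## 2 The Slack Matrices of Poncelet $n$-gons

We use Jacobi's functions $\operatorname{am}$, $\operatorname{sn}=\sin\operatorname{am}$, $\operatorname{cn}=\cos\operatorname{am}$, $\operatorname{dn}=\operatorname{am}'$, $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ and $\operatorname{cs}=1/\operatorname{sc}$. The modulus is $k$, the complementary modulus is $k'=\sqrt{1-k^2}$, and the quarter periods are $K,K'\ge\pi/2$. The standard facts that we need are in [18, Chapters XX–XXII].

Let us recall Jacobi's parametrization [12, 5]. The inner ellipse lies strictly inside the outer one, so they meet only in non-real points. The real line through a conjugate pair of these points misses the outer ellipse, and hence $P$. A projective map that sends this pair to the circular points turns both ellipses into circles. It only multiplies the rows and columns of the slack matrix by positive numbers.

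We may therefore assume that the outer ellipse is the unit circle, and that the inner one is a circle with center $(-b,0)$ and radius $r<1-b$, where $b\ge0$. Write the vertices as $(\cos2\theta_j,\sin2\theta_j)$, with $\theta_j$ increasing and $\theta_{j+n}=\theta_j+\pi$. The edge with angles $\alpha<\beta$ gives the inequality
$$X\cos(\alpha+\beta)+Y\sin(\alpha+\beta)\le\cos(\beta-\alpha).$$
It touches the inner circle when $(1+b)\cos\alpha\cos\beta+(1-b)\sin\alpha\sin\beta=r$, and this determines $\beta\in(\alpha,\alpha+\pi)$ from $\alpha$.

Choose $k\in[0,1)$ and $h\in(0,K)$ with $k^2=4b/((1+b)^2-r^2)$ and $\operatorname{cn}h=r/(1+b)$. Then $\operatorname{dn}h=(1-b)/(1+b)$, and the identity
$$\operatorname{cn}u\operatorname{cn}(u+h)+\operatorname{dn}h\operatorname{sn}u\operatorname{sn}(u+h)=\operatorname{cn}h$$
shows that $\alpha=\operatorname{am}u$ is followed by $\beta=\operatorname{am}(u+h)$. Dividing the slacks by two, we obtain
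$$S(i,j)=\sin(\theta_j-\theta_i)\sin(\theta_j-\theta_{i+1}),\qquad\theta_j=\operatorname{am}(u_0+jh),\qquad h=\frac{2K}n. \tag{2}$$
For $k=0$, this is the circulant matrix of [17]. We assume $0<k<1$ from now on.

An *arc* is a proper set of consecutive vertices. We will use the following observation twice.

**Remark 1.** Restrict $S$ to the columns of an arc with extreme angles $\theta'<\theta''$, and to the rows whose edges do not have both ends in the arc. This submatrix has nonnegative rank at most three. Indeed, each factor in (2) has constant sign on $[\theta',\theta'']$. Up to sign, it is thus a nonnegative combination of $\sin(\theta-\theta')$ and $\sin(\theta''-\theta)$.

## 3 Tools for bounding the nonnegative rank

We view the rows of a matrix as functions on its finite set of columns, and we allow infinitely many rows. The nonnegative rank is the least number of nonnegative functions whose cone contains all the rows.

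It is subadditive under sums and under splitting the rows or the columns, and submultiplicative under the entrywise product $\circ$. It is unchanged by positive scalings and by repeating rows or columns. It equals the rank when the rank is at most two [6].

Unless stated otherwise, the constants $C,c>0$ and those implied by $O(\cdot)$ are absolute. In particular, they do not depend on $k$.

### 3.1 Matrices with nearly constant rows

Our first lemma is a variant of the "lampshade" argument of [14], which goes back to [16].

**Lemma 1.** *Let $M$ be a positive matrix of rank $D$. Suppose that, in every row, the largest entry is at most $\Lambda$ times the smallest. Then $\operatorname{rank}_+(M)\le2D\lceil D\Lambda\rceil^D$.*

*Proof.* Scale the rows so that all entries lie in $[1,\Lambda]$. Fix a basis of the row space, and choose columns $x_1,\dots,x_D$ that maximize the absolute value of its minor. By Cramer's rule, there is a basis $e_1,\dots,e_D$ with $|e_i|\le1$ such that $f=\sum_if(x_i)e_i$ for every $f$ in the row space.

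Cut $[1,\Lambda]^D$ into at most $\lceil D\Lambda\rceil^D$ cubes of side at most $1/D$. Group the rows $f$ according to the cube that contains $(f(x_i))_i$, and pick one row $g$ in each group. Every row of that group equals $g+\sum_i\lambda_ie_i$ with $\sum_i|\lambda_i|\le1$. It is therefore a convex combination of the nonnegative functions $g\pm e_i$. ∎

We call a matrix *flat* if it satisfies the hypotheses of Lemma 1 with $D,\Lambda=O(1)$. Flat matrices have nonnegative rank $O(1)$.

### 3.2 Perturbations of the folding construction

Generic perturbations of a polygon, however small, have extension complexity $\Omega(\sqrt n)$. We now describe a class of perturbations that the folding construction does tolerate.

Index the columns by $x\in\{0,\dots,2^m-1\}$, and the rows by the pairs $(y,z)$ of elements of this set with $|y-z|=1$. Let $x_0,\dots,x_{m-1}$ be the binary digits of $x$, and let $\delta_j$ be the matrix with entries $|x_j-y_j|$. Fix $\kappa\ge0$, put $\operatorname{sh}t=\sinh(\kappa t)/\kappa$ (with $\operatorname{sh}t=t$ if $\kappa=0$), and let
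$$B=\operatorname{sh}(x-y)\operatorname{sh}(x-z).$$

**Lemma 2.** *Let $\omega>0$ and $M=\Omega\circ B+\sum_{j=0}^{m-1}\delta_j\circ G_j$. Suppose that*

- *$\Omega-\omega$ is a nonnegative matrix of nonnegative rank $O(1)$, and*
- *each $G_j$ has rank $O(1)$ and entries at most $\omega/(2m)$ in absolute value.*

*Then, for $q\in\{0,1\}$, the submatrix of $M$ defined by $x\equiv y\equiv q\pmod2$ has nonnegative rank $O(m)$.*

The parity condition is harmless. In applications, we split the columns by parity, and call $y$ the end of each edge that has the parity of the columns.

*Proof.* Let $\bar y=(y+z)/2$, so that $B=\operatorname{sh}^2(x-\bar y)-\operatorname{sh}^2(1/2)$. The points $x,y,\bar y$ lie in $[q-1,q-1+2^m]$. For $j=m-1,\dots,1$, fold the interval $[q-1,q-1+2^{j+1}]$ onto its lower half.

Just before fold $j$, the images of $x$ and $\bar y$ are at distances $\alpha_j\ge1$ and $\beta_j\ge1/2$ from the midpoint, and the images of $y$ and $\bar y$ are on the same side of it. The image of $x$ is in the upper half exactly when $x_j\ne x_{j+1}$, where $x_m=0$; this is the reflected Gray code. Hence the images of $x$ and $\bar y$ are on opposite sides exactly when $\delta_j\ne\delta_{j+1}$. After the last fold, they are at distance $1/2$.

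The hyperbolic form of [17, Lemma 1] is $\operatorname{sh}^2(\alpha+\beta)-\operatorname{sh}^2(\alpha-\beta)=\operatorname{sh}(2\alpha)\operatorname{sh}(2\beta)$. It gives
$$B=\sum_{j=1}^{m-1}|\delta_j-\delta_{j+1}|\operatorname{sh}(2\alpha_j)\operatorname{sh}(2\beta_j).$$
Since $\delta_0=\delta_m=0$, we have $\sum_j\delta_j=\sum_jj(\delta_j-\delta_{j+1})$. Therefore, with entrywise products,
$$B-\frac1m\sum_j\delta_j=\sum_j|\delta_j-\delta_{j+1}|\bigl(\operatorname{sh}(2\alpha_j)\operatorname{sh}(2\beta_j)-1\bigr)+\sum_j\Bigl(|\delta_j-\delta_{j+1}|-\frac jm(\delta_j-\delta_{j+1})\Bigr).$$
Each term of the first sum is a product of two nonnegative matrices of rank at most two. Each term of the second is nonnegative and has at most four distinct columns. So both this matrix and $B$ have nonnegative rank $O(m)$. Finally,
$$M=(\Omega-\omega)\circ B+\omega\Bigl(B-\frac1m\sum_j\delta_j\Bigr)+\sum_j\delta_j\circ\Bigl(\frac\omega m+G_j\Bigr),$$
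where $\delta_j$ has nonnegative rank at most two and $\omega/m+G_j$ is flat. ∎

### 3.3 An identity for elliptic functions

To apply Lemma 2, we must split a difference of two values of an elliptic function into one low-rank term for each binary digit. We do this with a confluent form of a classical identity for sigma functions; compare [18, §20.53].

Let $\sigma(w)$ be the Weierstrass sigma function of a lattice, multiplied by $e^{\lambda w^2}$ for an arbitrary constant $\lambda$. Let $\zeta=\sigma'/\sigma$.

**Lemma 3.** *If $X-Y=\sum_{l=0}^{m-1}(a_l-b_l)$ and no denominator below vanishes, then*
$$\zeta(X)-\zeta(Y)=\sum_{j=0}^{m-1}\bigl(\zeta(a_j)-\zeta(b_j)+R_j\bigr), \tag{3}$$
*where*
$$R_j=\frac{\sigma(a_j-b_j)\,\sigma(X+b_j)\,\sigma(Y-b_j)}{\sigma(a_j)\,\sigma(b_j)\,\sigma(X)\,\sigma(Y)}\prod_{l\ne j}\frac{\sigma(a_l-b_j)\,\sigma(b_l)}{\sigma(a_l)\,\sigma(b_l-b_j)}.$$

*Proof.* Consider the function
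$$w\mapsto\frac{\sigma(X+w)\,\sigma(Y-w)}{\sigma(X)\,\sigma(Y)\,\sigma(w)^2}\prod_l\frac{\sigma(a_l-w)\,\sigma(b_l)}{\sigma(a_l)\,\sigma(b_l-w)}.$$
It does not depend on $\lambda$. It is elliptic, because its zeros $-X,Y,a_l$ and its poles $0,0,b_l$ are equal in number and have the same sum. Its residue at $0$ is $\zeta(X)-\zeta(Y)-\sum_l(\zeta(a_l)-\zeta(b_l))$, and its residue at $b_j$ is $-R_j$. The residues sum to zero. ∎

Two properties of $R_j$ will matter. It vanishes when $a_j=b_j$. Moreover, once $b_j$ is fixed, it is a function of $(X,a)$ times a function of $(Y,b)$. So if $a_j$ and $b_j$ encode the $j$th digits of the column and of the row, then $R_j$ has rank at most two and is supported where these digits differ.

## 4 Nonnegative factorization on short arcs

In this section, we treat $2^m$ equally spaced parameters in a short interval. The argument has three steps.

- If the spacing is exponentially small in $m$, the matrix is a tiny perturbation of that of a parabola, and Lemmas 2 and 3 apply.
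- The addition theorem lets us treat the high and low digits separately, at the price of a constant factor.
- We split off a small fraction of the highest digits. The remaining digits form boundedly many groups that are covered by the first step, and we recurse only on the small fraction.

Write $s=\operatorname{sc}$ and $d=\operatorname{dn}$. These functions satisfy $d^2(1+s^2)=1+k'^2s^2$. With the subscripts $1$ and $2$ denoting values at $u$ and $v$, their addition formulas are
$$s(u+v)=\frac{s_1d_2+s_2d_1}{1-s_1s_2d_1d_2},\qquad d(u+v)=\frac{d_1d_2+k'^2s_1s_2}{1+s_1s_2d_1d_2}. \tag{4}$$

Let $\phi_\pm=s\pm d$. The letters $\phi,\psi,\chi$ will range over $\{\phi_+,\phi_-\}$. Jacobi's functions are holomorphic in $(u,k^2)$ near $\{0\}\times[0,1]$, and $\phi_\pm'(0)=1$. So there is a fixed interval $I$ around $0$ on which $1/2\le\phi_\pm'\le2$ for all $k$.

Suppose that $2^mh\in I$. A *cell* of $h\mathbb Z$ is an interval $[ih,(i+1)h]$ with $i\in\mathbb Z$. Let $M(h,m)$ be the matrix with columns $u\in\{0,h,\dots,(2^m-1)h\}$ and rows
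$$u\mapsto\bigl(\phi(u)-\phi(\alpha)\bigr)\bigl(\psi(u)-\psi(\beta)\bigr), \tag{5}$$
for all $\phi,\psi$ and all $\alpha,\beta\in I$ that lie in a common cell of $h\mathbb Z$. This matrix is nonnegative, and we put $\rho(h,m)=\operatorname{rank}_+M(h,m)$.

Call a row *outer* if $\alpha,\beta\le0$ or $\alpha,\beta\ge(2^m-1)h$. The outer rows have nonnegative rank $O(1)$. For instance, when $\alpha\le0$, the factor $\phi(u)-\phi(\alpha)$ is a nonnegative combination of $1$ and $\phi(u)-\phi(0)$.

A *bounded polynomial* is a polynomial in $s(u),d(u),s(v),d(v)$ whose degree and coefficients are $O(1)$. A matrix whose rows are bounded polynomials has rank $O(1)$.

**Lemma 4.** *Let $F(u,v)$ be a bounded polynomial, let $[-\eta,\eta]\subseteq I$, and let $|\bar u|,|\bar v|\le\eta$. Then*
$$F(u,v)-F(\bar u,\bar v)=\sum_\chi A_\chi\cdot\bigl(\chi(u)-\chi(\bar u)\bigr)+\sum_\chi B_\chi\cdot\bigl(\chi(v)-\chi(\bar v)\bigr),$$
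*where $A_\chi,B_\chi$ are bounded polynomials such that, for $|u|,|v|\le\eta$,*
$$A_\chi=\tfrac12\partial_uF(0,0)+O(\eta),\qquad B_\chi=\tfrac12\partial_vF(0,0)+O(\eta).$$

*Proof.* We change one variable at a time, so it suffices to treat $F(u,v)-F(\bar u,v)$. Let $\bar s,\bar d$ be the values at $\bar u$, and let $\Delta s=s(u)-\bar s$ and $\Delta d=d(u)-\bar d$. Divided differences give
$$F(u,v)-F(\bar u,v)=F_s\,\Delta s+F_d\,\Delta d$$
with bounded polynomials $F_s,F_d$. Since $s'(0)=1$ and $d'(0)=0$, we have $F_s=\partial_uF(0,0)+O(\eta)$. The relation between $s$ and $d$ gives
$$N_s\,\Delta s+N_d\,\Delta d=0,\qquad N_s=(\bar d^{\,2}-k'^2)(s+\bar s),\qquad N_d=(d+\bar d)(1+s^2). \tag{6}$$
Here $N_s=O(\eta)$ and $N_d=2+O(\eta)$. Subtracting $F_d/2$ times (6) changes $F_s$ by $O(\eta)$ and makes $F_d=O(\eta)$. It remains to substitute $s=(\phi_++\phi_-)/2$ and $d=(\phi_+-\phi_-)/2$. ∎

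### 4.1 Basic step

**Lemma 5.** *There is an absolute integer $\Gamma$ such that $\rho(h,m)=O(m)$ whenever $m\ge1$ and $h\le2^{-\Gamma m}$.*

*Proof.* In Appendix A, we deduce from Lemma 3 that, for $\Gamma$ large and $0\le x,y<2^m$,
$$\frac{\phi(xh)-\phi(yh)}h=\sum_{j=0}^{m-1}2^j(x_j-y_j)E_j(y,x),\qquad\operatorname{rank}E_j=O(1),\qquad|E_j-1|\le C^mh. \tag{7}$$

By bilinearity, every row (5) is a nonnegative combination of rows in which $\alpha$ and $\beta$ are ends of the cell. A row with $\alpha=\beta\in h\mathbb Z$ that is not outer is a convex combination of the two rows with $\beta=\alpha\pm h$. So we only need to consider $\alpha=yh$ and $\beta=zh$, with $|y-z|=1$ and $0\le y,z<2^m$. We fix the parity of the columns, and exchange the two factors if necessary so that $y$ has this parity.

Fix $\phi,\psi$ and let $\Psi=(\psi(xh)-\psi(zh))/h$. This matrix has rank at most two, and $\Psi=x-z+O(4^mh)$. By (7), the row (5) divided by $h^2$ equals
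$$(x-y)(x-z)+\sum_j\delta_j\circ G_j,\qquad G_j=2^j(x_j-y_j)\bigl[(E_j-1)\Psi+\Psi-(x-z)\bigr].$$
Each $G_j$ has rank $O(1)$, and $|G_j|\le C^mh\le1/(2m)$ for $\Gamma$ large. Lemma 2 applies with $\kappa=0$ and $\Omega=\omega=1$. ∎

### 4.2 Recursion step

**Lemma 6.** *There are absolute constants $\eta\in(0,1)$ and $m_0,C_1\ge1$ with the following property. If $m_1\ge1$, $m_2\ge m_0$ and $2^{m_1+m_2}h\le\eta$, then*
$$\rho(h,m_1+m_2)\le C_1\bigl(\rho(H,m_1)+\rho(h,m_2)\bigr),\qquad H=2^{m_2}h.$$

*Proof.* Let $\varepsilon=10^{-3}$ and $m_0=20$, so that $h\le\varepsilon^2H$. Write each column as $u+v$, where $u$ is a column of $M(H,m_1)$ and $v$ is a column of $M(h,m_2)$. Split the values of $v$ into $O(1)$ classes of diameter at most $\varepsilon^2H$. It suffices to treat one class, and we fix a point $v_0$ in it. We may also ignore the outer rows.

To a row $(\phi,\psi,\alpha,\beta)$ we associate a base point $\bar u$ and a length $\lambda$.

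- If $\alpha-v_0$ is within $\varepsilon H$ of a multiple of $H$, let $\bar u$ be that multiple and let $\lambda=H$.
- Otherwise, let $\bar u=\alpha-v_0$ and $\lambda=\varepsilon H$.

Put $\bar v=\alpha-\bar u$ and $\tilde v=\beta-\bar u$. In both cases, the following hold.

1. Each of $[\bar u-\lambda,\bar u]$ and $[\bar u,\bar u+\lambda]$ lies in a cell of $H\mathbb Z$.
2. The points $\bar v,\tilde v$ lie in a common cell of $h\mathbb Z$. (In the first case $\bar u\in h\mathbb Z$, and in the second $\bar v=v_0\in h\mathbb Z$.)
3. We have $|v-\bar v|,|v-\tilde v|\le3\varepsilon\lambda$ for every $v$ in the class.

All these points are $O(\eta)$, so they lie in $I$ when $\eta$ is small.

Let $Q=1-(s_1s_2d_1d_2)^2$, which is positive and depends only on the column. By (4), the function $Q\cdot(\phi(u+v)-\phi(\alpha))$ is a bounded polynomial. It vanishes at $(\bar u,\bar v)$, and both of its partial derivatives at the origin equal $1$. The same holds for $\psi$ and $\beta$ at $(\bar u,\tilde v)$. With $p_\chi=\chi(u)-\chi(\bar u)$, Lemma 4 gives
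$$Q\cdot\bigl(\phi(u+v)-\phi(\alpha)\bigr)=\sum_\chi A_\chi p_\chi+E,\qquad E=\sum_\chi B_\chi\cdot\bigl(\chi(v)-\chi(\bar v)\bigr),$$
$$Q\cdot\bigl(\psi(u+v)-\psi(\beta)\bigr)=\sum_\chi\tilde A_\chi p_\chi+\tilde E,\qquad\tilde E=\sum_\chi\tilde B_\chi\cdot\bigl(\chi(v)-\chi(\tilde v)\bigr).$$
For $\eta$ small, all eight coefficients take values in $[1/3,1]$. By property 3, $|E|,|\tilde E|\le12\varepsilon\lambda$.

Multiply the two expressions, and put $Z_\chi=A_\chi\tilde E+\tilde A_\chi E$. Then $Q^2$ times our row equals
$$E\tilde E+\sum_{\chi\ne\chi'}A_\chi\tilde A_{\chi'}\,p_\chi p_{\chi'}+\sum_\chi\sum_\pm\Bigl(\frac{A_\chi\tilde A_\chi}2\pm\frac{Z_\chi}\lambda\Bigr)\,p_\chi\Bigl(p_\chi\pm\frac\lambda2\Bigr). \tag{8}$$

By property 2, $E\tilde E$ is a combination of four rows of $M(h,m_2)$, with coefficients $B_\chi\tilde B_{\chi'}$. By property 1 and $\chi'\ge1/2$ on $I$ (the prime here being a derivative), the functions $p_\chi(p_\chi\pm\lambda/2)$ are rows of $M(H,m_1)$. So is $p_{\phi_+}p_{\phi_-}$.

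Since $|Z_\chi|/\lambda\le24\varepsilon<1/36$, all the coefficients in (8) take values in $[1/36,1]$. They are polynomials of bounded degree in $s_1,d_1,s_2,d_2$, so they form flat matrices. Thus (8) is a sum of ten entrywise products of a flat matrix with a matrix of nonnegative rank at most $\rho(H,m_1)$ or $\rho(h,m_2)$. ∎

Together, the two steps give the main result of this section.

**Theorem 1.** *If $m\ge1$ and $2^mh\le\eta$, then $\rho(h,m)=O(m)$.*

*Proof.* Let $T=\lceil2C_1\rceil$ and $J=4T\Gamma$. For bounded $m$, we use $\rho(h,m)\le2^m$. For larger $m$, let $p=\lfloor m/T\rfloor$, and write $m-p=q_1+\dots+q_J$ with nearly equal parts. Then $m_0\le q_i\le p/\Gamma$.

Apply Lemma 6 once to split off the $p$ highest digits, and $J-1$ more times to separate the remaining groups. This gives
$$\rho(h,m)\le C_1\,\rho(2^{m-p}h,p)+C_1^J\sum_{i=1}^J\rho(h_i,q_i),$$
where $h_i\le2^{m-p}h\le2^{-p}\le2^{-\Gamma q_i}$. By Lemma 5, the second term is at most $C_2m$ for an absolute constant $C_2$.

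Take $C\ge2C_2$ large enough to cover the bounded values of $m$. By induction, the first term is at most $C_1Cp\le Cm/2$. Hence $\rho(h,m)\le Cm$. ∎

## 5 Nonnegative factorization of the slack matrices of Poncelet $n$-gons

The parameters of the vertices lie on a circle of length $2K$, and $K$ is unbounded as $k\to1$. We therefore use two constructions, according to the size of $K$.

### 5.1 Moderate values of $K$

Here we let many short arcs share one factorization. The scheme of coloring the arcs and correcting the off-diagonal blocks is that of [14].

**Lemma 7.** *The matrix (2) satisfies $\operatorname{rank}_+(S)=O(K+\log n)$.*

*Proof.* Let $\ell\le\eta$ be a small absolute constant. If $h>\ell/4$, then $n=O(K)$ and we are done. Otherwise, choose $m$ with $\ell/2<2^mh\le\ell$, and let $V=\{0,h,\dots,(2^m-1)h\}$. Note that $m\le\log_2n$.

Cover the vertices by $O(K)$ consecutive arcs $a+V$. Color the arcs greedily with $O(1)$ colors, so that arcs of the same color are at distance at least $1$ in $\mathbb R/2K\mathbb Z$. It suffices to treat the columns of one color. By Remark 1, the edges that lie in no arc of this color contribute $O(K)$. The remaining rows are the edges $[b+\bar v,b+\bar v+h]$, where $b+V$ is an arc of this color and $\bar v,\bar v+h\in V$.

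We will use $|\operatorname{cn}|\le\operatorname{dn}$ and its consequence
$$|(\log\operatorname{dn})'|=k^2|\operatorname{sn}\operatorname{cn}|/\operatorname{dn}\le1. \tag{9}$$

*Diagonal blocks.* Let $\mu(a,v)=(1-k^2\operatorname{sn}^2a\operatorname{sn}^2v)/\operatorname{cn}v$, which lies in $[1/2,2]$ for $|v|\le\ell$. Put $\theta=\operatorname{am}(a+v)-\operatorname{am}a$. With $s=s(v)$ and $d=d(v)$, the addition formulas for $\operatorname{sn}$ and $\operatorname{cn}$ give
$$\mu\sin\theta=\operatorname{sn}a\operatorname{cn}a\,(d-1)+\operatorname{dn}a\,(\operatorname{cn}^2a+d\operatorname{sn}^2a)\,s,$$
$$\mu\cos\theta=\operatorname{cn}^2a+d\operatorname{sn}^2a+\operatorname{sn}a\operatorname{cn}a\operatorname{dn}a\,(1-d)\,s.$$
Thus $\mu\sin\theta/\operatorname{dn}a$ and $\mu\cos\theta$ are bounded polynomials. By (9), $|\operatorname{am}(a+\bar v)-\operatorname{am}a|\le2\ell\operatorname{dn}a$. The subtraction formula for the sine now shows that
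$$F_{a,\bar v}(v)=\frac{\mu(a,v)}{\operatorname{dn}a}\sin\bigl(\operatorname{am}(a+v)-\operatorname{am}(a+\bar v)\bigr)$$
is a bounded polynomial. It vanishes at $\bar v$, and its derivative at $0$ is $1+O(\ell)$. By Lemma 4, it equals $\sum_\chi B_\chi\cdot(\chi(v)-\chi(\bar v))$, with $B_\chi$ taking values in $[1/3,1]$.

For the row $(b,\bar v)$ and the column $a+v$, define
$$T=F_{b,\bar v}(v)\,F_{b,\bar v+h}(v),\qquad\tilde S=\frac{\mu(a,v)^2}{\operatorname{dn}a\operatorname{dn}b}\,S.$$
The matrix $\tilde S$ is a positive scaling of $S$, and it agrees with $T$ when $a=b$. The entries of $T$ do not depend on $a$. Hence $T$ is a sum of four entrywise products of a flat matrix with a matrix made of rows and columns of $M(h,m)$. By Theorem 1, $\operatorname{rank}_+(T)=O(\log n)$. Moreover, $0\le T\le16\ell^2$ and $T$ has rank $O(1)$.

*Off-diagonal blocks.* Let $a\ne b$ and $w\in b+V$. Both paths from $a$ to $w$ in $\mathbb R/2K\mathbb Z$ have length at least $1$. By (9), the function $\operatorname{am}$ varies along each of them by at least $\frac12\max(\operatorname{dn}a,\operatorname{dn}w)$. Consequently,
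$$|\sin(\operatorname{am}a-\operatorname{am}w)|\ge\tfrac18\max(\operatorname{dn}a,\operatorname{dn}b).$$
Replacing $a$ by $a+v$ changes this sine by at most $2\ell\operatorname{dn}a$, which is at most half of its absolute value.

So, on the columns $a+V$, each row of $\tilde S$ with $b\ne a$ is at least $2^{-10}$ and varies by a bounded factor. For $\ell$ small, we have $T\le2^{-11}$. On these columns, the rows of $\tilde S-T$ with $b\ne a$ then form a flat matrix, and the other rows vanish. Summing over the arcs gives $\operatorname{rank}_+(\tilde S-T)=O(K)$. ∎

### 5.2 Large values of $K$

As $k\to1$, the function $\operatorname{cs}u$ tends to $1/\sinh u$. For large $K$, we can therefore perturb the hyperbolic case of Lemma 2 directly.

**Lemma 8.** *There is an absolute constant $C_0$ such that $\operatorname{rank}_+(S)=O(\log n)$ whenever $K\ge C_0\log n$.*

*Proof.* We may assume $n\ge128$. Choose $m$ with $n/64<2^m\le n/32$. Set aside the $O(1)$ vertices whose parameters are within $h$ of $K\mathbb Z$. Cover the others by $O(1)$ arcs of $2^m$ vertices, each contained in one quarter of $[-K,K]$ and at distance at least $h$ from $K\mathbb Z$. By Remark 1, it suffices to treat one arc together with its own edges.

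Let $u_x$, $0\le x<2^m$, be the parameters of the arc. Since $\sin(\theta-\alpha)=\sin\theta\sin\alpha\,(\cot\alpha-\cot\theta)$, its matrix is a positive scaling of $(\operatorname{cs}u_x-\operatorname{cs}u_y)(\operatorname{cs}u_x-\operatorname{cs}u_z)$. The identities $\operatorname{cs}(-u)=-\operatorname{cs}u$ and $\operatorname{cs}(K-u)=k'/\operatorname{cs}u$ let us move the arc into $[h,K/2]$, again up to positive scalings.

Multiply all parameters, including $h$, by $\nu=\pi/(2K')$. For large $K$, we have $1/2\le\nu\le1$. Put
$$L=\nu K,\qquad t(u)=\nu^{-1}\operatorname{cs}(u/\nu),\qquad t^0(u)=1/\sinh u.$$
Now $h=2L/n\ge1/n$, $u_x=u_0+xh\in[h,L/2]$ and $2^mh\le L/16$. We compare the matrices
$$M=\bigl(t(u_x)-t(u_y)\bigr)\bigl(t(u_x)-t(u_z)\bigr),\qquad M^0=\bigl(t^0(u_x)-t^0(u_y)\bigr)\bigl(t^0(u_x)-t^0(u_z)\bigr).$$

With $\kappa=h/2$, we have $M^0=\Omega\circ B$, where
$$\Omega=h^2\,\frac{\cosh\frac{u_x+u_y}2\,\cosh\frac{u_x+u_z}2}{\sinh^2u_x\,\sinh u_y\,\sinh u_z}.$$
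Expanding the hyperbolic cosines writes $\Omega$ as a sum of four positive rank-one matrices. The largest has entries at least $4h^2e^{-u_x-(u_y+u_z)/2}\ge\omega:=n^{-2}e^{-L}$. Hence $\operatorname{rank}_+(\Omega-\omega)\le5$.

In Appendix B, we deduce from Lemma 3 that
$$M-M^0=\sum_j\delta_j\circ G_j,\qquad\operatorname{rank}G_j=O(1),\qquad|G_j|\le n^Ce^{-5L/4}, \tag{10}$$
where $C$ does not depend on $C_0$. For $C_0$ large, the last bound is at most $\omega/(2m)$, and Lemma 2 applies. ∎

We can now prove (1).

**Theorem 2.** *There is an absolute constant $C$ such that every Poncelet $n$-gon $P$ satisfies*
$$\log_2(2n+2)\le\mathrm{xc}(P)\le C\log_2n.$$

*Proof.* The lower bound is that of [9], and the case $k=0$ of the upper bound is that of regular $n$-gons [8, 17]. For $k>0$, use Lemma 7 if $K\le C_0\log n$ and Lemma 8 otherwise. ∎

### 5.3 Other elliptic polygons

Theorem 1 does not require the vertices to lie on a conic.

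**Theorem 3.** *Let $\gamma$ be a plane curve, defined on a compact interval, with $\det(\gamma',\gamma'')>0$. Suppose that its coordinates are real elliptic functions with a common rectangular period lattice and no poles on the interval. Then the convex hull of any $n\ge2$ points $\gamma(u_0+jh)$, $0\le j<n$, has extension complexity at most $C(\gamma)\log n$.*

*Proof.* In this proof, constants may depend on $\gamma$. After rescaling the parameter, the lattice is $2K\mathbb Z+4iK'\mathbb Z$. Its field of elliptic functions is generated by $s$ and $d$; see (11) below.

The point $(s,d)=(0,1)$ is a smooth point of the curve $d^2(1+s^2)=1+k'^2s^2$. So an elliptic function that is regular at $0$ is a quotient of polynomials in $s,d$ whose denominator does not vanish there. By (4) and compactness, we can write
$$\gamma(a+v)=(F_1(v),F_2(v))/F_0(v)$$
for every $a$ in the interval, where the $F_i$ are bounded polynomials and $F_0\ge c$ for $|v|\le c$.

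Let $\ell\le\eta$ be a small constant. Unless $n=O(1)$, we can cover the points by $O(1)$ runs of $2^m\le n$ consecutive points with $m\ge2$ and $2^mh\le\ell$. By Balas's formulation [2], the convex hull of a union of polytopes $P_i$ has extension complexity at most $\sum_i(\mathrm{xc}(P_i)+1)$. So it suffices to treat one run, starting at $a$. It spans a convex polygon, and all edges but one join consecutive points.

Up to positive scalings, the slack for the edge from $\alpha$ to $\beta=\alpha+h$ is
$$F(v)=F_0(v)\det\Bigl(\frac{\gamma(a+\beta)-\gamma(a+\alpha)}h,\ \gamma(a+v)-\gamma(a+\alpha)\Bigr).$$
This is a bounded polynomial that vanishes at $\alpha$ and $\beta$. It satisfies $F''(0)=F_0(0)\det(\gamma',\gamma'')(a)+O(\ell)\ge c$.

As in the proof of Lemma 4, write $F=F_s\Delta s+F_d\Delta d$, with differences taken from $\alpha$, and subtract $F_d/2$ times (6). Since $N_d'(0)=0$, the new $F_d$ has derivative $O(\ell)$ at $0$. Subtract a further constant multiple of (6) so that $F_d(\beta)=0$. Then $F(\beta)=0$ forces $F_s(\beta)=0$. Differentiating twice now gives $F''(0)=2F_s'(0)+O(\ell)$.

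Apply Lemma 4 to $(F_s\pm F_d)/2$ at the point $\beta$. This writes $F$ as a combination of the four functions (5), with coefficients that are bounded polynomials equal to $F''(0)/8+O(\ell)$. For $\ell$ small, these coefficients form flat matrices, and Theorem 1 completes the proof. ∎

For example, the oval of a smooth real cubic $Y^2=4X^3-g_2X-g_3$ with two components has no inflection point, and it is parametrized by a translate of $(\wp,\wp')$. Theorem 3 shows that any coset of the real cyclic subgroup of order $n$ in the identity component, taken on the oval, spans an $n$-gon of extension complexity $\Theta(\log n)$.

## 6 Conclusion

We have determined the order of the extension complexity of all Poncelet $n$-gons (Theorem 2). Being inscribed in an ellipse, or circumscribed about one, allows extension complexity of order $\sqrt n$, while the two conditions together force order $\log n$. The addition law on the parameters is enough to replace the symmetry of the regular $n$-gon, and it does the same on other curves (Theorem 3).

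Several questions remain. The first is the best constant in (1). In particular, we do not know whether some Poncelet $n$-gons need more than $2\log_2n+O(1)$ inequalities. The second is whether the convex hull of $n$ consecutive bounces of a non-periodic billiard trajectory in an ellipse also has a logarithmic formulation. The third is whether Theorem 3 extends to abelian functions of several variables, with Fay's identities in place of Lemma 3.

## Appendix A. Proof for Lemma 5

We prove (7). Let
$$W=\frac{1+\operatorname{dn}}{2\operatorname{sn}^2}=\frac{k^2}{2(1-\operatorname{dn})}.$$
This function is elliptic for the lattice $2K\mathbb Z+4iK'\mathbb Z$. Its only pole is at $0$, where $W(u)=u^{-2}+O(1)$. So it differs from $\wp$ by a constant, and we choose $\lambda$ in Section 3.3 so that $\zeta'=-W$. From $W'=-2W^2\operatorname{sn}\operatorname{cn}$, we get
$$d=1-\frac{k^2}{2W},\qquad s=\frac{k^2/2-2W}{W'}. \tag{11}$$

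The function $W(u)-u^{-2}$ is holomorphic in $(u,k^2)$ near $\{0\}\times[0,1]$. Hence, for a small absolute constant $r>0$, we have $1/2\le|\sigma(w)/w|\le2$ for $|w|\le10r$ and all $k$.

Apply (4) to $u=(r+u)+(-r)$, and then use (11). This gives
$$\phi(u)=\Phi\bigl(W(r+u),W'(r+u)\bigr),$$
where $\Phi$ is a quotient of polynomials with bounded degrees and coefficients. For some absolute $c\le r/4$ and all complex $|u|\le c$, the two arguments are bounded and the denominator is bounded away from zero.

Say that a function $f$ *splits* if, for every $m$,
$$f\Bigl(\sum_l\xi_l\Bigr)-f\Bigl(\sum_l\bar\xi_l\Bigr)=\sum_{j=0}^{m-1}(\xi_j-\bar\xi_j)E_j(\xi,\bar\xi)\qquad\text{for }|\xi_l|,|\bar\xi_l|<c/m, \tag{12}$$
where $\xi$ and $\bar\xi$ are independent complex variables and the $E_j$ have two properties:

- $E_j$ is holomorphic and $|E_j|\le C^m$.
- For each fixed value of $\bar\xi_j$, the function $E_j$ is a sum of $O(1)$ products of a function of $\xi$ and a function of $\bar\xi$.

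*Step 1: $W(r+u)$ and $W'(r+u)$ split.* For $|\tau-r|\le r/4$, apply Lemma 3 with
$$a_l=\frac{ir(l+1)}m+\xi_l,\qquad b_l=\frac{ir(l+1)}m+\bar\xi_l,\qquad X=\tau+\sum_l\xi_l,\qquad Y=\tau+\sum_l\bar\xi_l.$$
All arguments of $\sigma$ have modulus at most $10r$. For $l\ne j$, we have $|a_l-b_l|\le r/(2m)\le\min(|b_l-b_j|,|a_l|)$. So every factor of the product in $R_j$ is $O(1)$. Also $|a_j|,|b_j|\ge r/(2m)$ and $|X|,|Y|\ge r/2$. Therefore $R_j/(\xi_j-\bar\xi_j)$ is holomorphic and bounded by $C^m$.

Differentiate (3) once, and then twice, with respect to $\tau$ at $\tau=r$. The terms $\zeta(a_j)-\zeta(b_j)$ disappear. Cauchy's estimate preserves the bound, and Leibniz's rule gives at most three products. This proves the claim.

*Step 2: $\phi$ splits.* We have
$$\Phi(p,q)-\Phi(\bar p,\bar q)=\Phi_1\cdot(p-\bar p)+\Phi_2\cdot(q-\bar q),$$
where each $\Phi_i$ is a polynomial in $p,q,\bar p,\bar q$, of bounded degree and with bounded coefficients, divided by the product of the two denominators. Substituting the expansions of Step 1 preserves both properties.

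*Step 3: the estimate.* Differentiating (12) for $f=\phi$ with respect to $\xi_j$ at the origin gives $E_j(0,0)=\phi'(0)=1$. By the Schwarz lemma,
$$|E_j-1|\le2C^m\,\frac mc\,\max_l\max(|\xi_l|,|\bar\xi_l|).$$
Take $\xi_l=2^lx_lh$ and $\bar\xi_l=2^ly_lh$, which lie in the polydisc when $\Gamma$ is large. Since $\bar\xi_j$ takes only two values, the matrix $E_j$ has rank $O(1)$. Taking real parts and enlarging $C$ gives (7). ∎

## Appendix B. Proof for Lemma 8

We prove (10). For the lattice $2L\mathbb Z+2\pi i\mathbb Z$ and a suitable $\lambda$, the product formula for the sigma function reads
$$\sigma(w)=\sigma^0(w)\prod_{l\ge1}\frac{(1-e^{w-2lL})(1-e^{-w-2lL})}{(1-e^{-2lL})^2},\qquad\sigma^0(w)=2\sinh\frac w2.$$
Letting $L\to\infty$ shows that (3) also holds for $\sigma^0$. We mark the corresponding quantities with a superscript $0$.

We have $t(u)=\zeta(u)-\zeta(u+i\pi)$, because both sides are odd elliptic functions with the same simple poles and residues. Likewise $t^0(u)=\zeta^0(u)-\zeta^0(u+i\pi)$.

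Let $\ell=2^mh\le L/16$ and $\varepsilon=e^{\ell-3L/2}$. For $|\operatorname{Re}w|\le L/2+\ell$, the infinite product is $1+O(\varepsilon)$ and its logarithmic derivative is $O(\varepsilon)$. On the arc, we thus have $t-t^0=O(\varepsilon)$ and $t=O(n)$.

Apply Lemma 3 with
$$a_l=\frac{i(l+1)}m+2^lx_lh,\qquad b_l=\frac{i(l+1)}m+2^ly_lh,$$
first for $(X,Y)=(u_x,u_y)$ and then for $(X,Y)=(u_x+i\pi,u_y+i\pi)$. Subtracting the two identities gives
$$t(u_x)-t(u_y)=\sum_jT_j,\qquad t^0(u_x)-t^0(u_y)=\sum_jT_j^0,$$
where $T_j$ and $T_j^0$ are the differences of the two values of $R_j$ and of $R_j^0$. These matrices have rank at most four and vanish where $x_j=y_j$.

To bound them, put $\tau=|\operatorname{Re}w|$. From $|\sigma^0(w)|^2=4\sinh^2(\tau/2)+4\sin^2(\operatorname{Im}w/2)$, we get
$$(1-e^{-\tau})\,e^{\tau/2}\le|\sigma^0(w)|\le2e^{\tau/2},\qquad|\sigma^0(w)|\ge\tfrac13e^{\tau/2}|\operatorname{Im}w|\quad\text{if }|\operatorname{Im}w|\le1.$$
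The factor of index $l$ in the product defining $R_j^0$ is therefore at most
$$36\,e^{2^lh}\,\frac m{|l-j|}\cdot\frac m{l+1}$$
in modulus. We have
$$\prod_{l\ne j}\frac m{|l-j|}=\frac{m^{m-1}}{j!\,(m-1-j)!}\le(2e)^m,\qquad\prod_l\frac m{l+1}\le e^m,$$
so the whole product is at most $C^me^\ell$. For the remaining factors, we use $\operatorname{Re}X,\operatorname{Re}Y\ge1/n$ to get
$$\Bigl|\frac{\sigma^0(a_j-b_j)}{\sigma^0(a_j)\sigma^0(b_j)}\Bigr|\le18m^2e^{\ell/2},\qquad\Bigl|\frac{\sigma^0(X+b_j)}{\sigma^0(X)}\Bigr|,\ \Bigl|\frac{\sigma^0(Y-b_j)}{\sigma^0(Y)}\Bigr|\le4ne^{\ell/2}.$$
Since $2^m\le n$, it follows that $|R_j^0|\le n^Ce^{3\ell}$.

The expression $R_j$ has $O(m)$ factors, all with arguments in the strip $|\operatorname{Re}w|\le L/2+\ell$, and $m\varepsilon$ is small. Hence $R_j=R_j^0(1+O(m\varepsilon))$, and
$$|T_j^0|\le n^Ce^{3\ell},\qquad|T_j-T_j^0|\le n^Ce^{3\ell}\varepsilon.$$

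Finally, $M-M^0=\sum_jG_j$, where
$$G_j=\operatorname{Re}\Bigl[(T_j-T_j^0)\bigl(t(u_x)-t(u_z)\bigr)+T_j^0\bigl((t-t^0)(u_x)-(t-t^0)(u_z)\bigr)\Bigr].$$
Each $G_j$ has rank $O(1)$ and satisfies $G_j=\delta_j\circ G_j$. Its entries are bounded by $n^Ce^{4\ell-3L/2}\le n^Ce^{-5L/4}$, which proves (10). ∎
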